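# Optimal Growth Exponents for Training Ternary Networks on Single-Perceptron Tasks, Assuming NP ≠ RP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constructive algorithms try to escape the intractability of training with discrete weights by letting the network grow. We determine how much growth is required when p examples with n Boolean inputs can be fitted by one threshold unit with weights in {−1, 0, +1}. In randomized polynomial time, and up to factors polylogarithmic in np, such examples can be fitted by a layered ternary network of n^{1/2} units, or by an unrestricted feedforward ternary network of n^{1/4} units. If each path may contain at most d units connected to the inputs, the exponent is d/(4d−2). Unless NP = RP, none of these exponents can be lowered, even to fit only 51% of the examples. For integer weights bounded by W = ⌊n^β⌋, with β < 1/2 and free thresholds, the same bounds hold with √n replaced by √n/W. In that case the lower bounds assume that Learning With Errors is hard.

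## 1 Introduction

A network whose weights take few values is cheap to store and to evaluate, but it is hard to train. The difficulty is already present in one unit. A perceptron with real weights is trained by linear programming, whereas the same problem with binary or ternary weights is NP-hard [PV88, AK95]. Fixed architectures with several units are hard to train as well [Jud90, BR92, Dor25].

Mayoraz and Aviolat [MA95] proposed to keep the ternary weights and to give up the fixed architecture. Like the tiling and upstart methods [MN89, Fre90], their algorithms add units until the task is realized. They proved convergence, with size bounds polynomial in the number of examples, and observed much smaller networks in experiments. This leaves open the question on which the value of the approach depends: when a small network exists, how small a network can be found efficiently?

We answer this question, in the worst case, for tasks that a single ternary unit realizes. The required size is a power of the number n of inputs, and the exponent depends on how often the network may return to its inputs. It is 1/2 for layered networks, such as those built in [MA95]. It decreases through 1/3, 3/10, 2/7, … as more returns are allowed, and it is 1/4 without restriction. The lower bounds assume NP ≠ RP. Since one unit always suffices, the whole hierarchy is due to the difficulty of training.

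Earlier hardness results do not give such bounds. Those cited above concern a prescribed architecture. Khot and Saket [KS11] allow any constant number of halfspaces, for a target made of two. Hirahara [Hir22] shows that the smallest consistent program or circuit is NP-hard to approximate within certain subpolynomial factors. Representation-independent lower bounds such as [KS09] cannot apply here, because our tasks are linearly separable. Closest in spirit are the square-root barriers for finding one sign vector of small discrepancy [CNN11, VV25].

On the positive side, large weights can be replaced by small ones at polynomial cost [GHR92], and deeper combination rules can reduce the number of weak classifiers used in boosting [AGHM21]. We know of no earlier matching bounds for the present problem.

Section 2 defines the model and states the results. Section 3 describes a rounding procedure, on which the constructions of section 4 are based. The lower bounds are proved in section 5.

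## 2 Majority networks and reading depth

A *task* is a list of p examples (a, b) ∈ {−1,+1}^n × {−1,+1}. A *unit* outputs sgn(w₀ + Σ w_i y_i), where the y_i are inputs or outputs of earlier units. The argument is its *potential*, and sgn equals +1 on positive numbers and −1 elsewhere.

A *W-network* is a feedforward network with integer weights in [−W, W], arbitrary thresholds w₀, and at most one connection between any two nodes. Its *size* is its number of units. As in [MA95], a *majority network* is a 1-network whose thresholds are ±1/2. A task is *elementary* if a majority network of size one realizes it.

A unit is a *reader* if it has a nonzero weight on some input. The *reading depth* of a network is the largest number of readers on a directed path. A network is *layered* if connections join only consecutive layers, the inputs forming layer 0. A layered network has reading depth at most 1, however many layers it has.

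Throughout, 1 ≤ W ≤ √n, and we put

$$R=\frac{\sqrt n}{W},\qquad \alpha_d=\frac{d}{2d-1},\qquad \alpha_\infty=\frac12 .$$

The value d = ∞ means that the reading depth is unrestricted. The notation Õ hides a fixed power of log(2np) and constants depending on d.

**Theorem 2.1** *Fix d ∈ {1, 2, …, ∞}. Given an elementary task, a randomized algorithm can construct, in expected polynomial time, a network of either of the following kinds that realizes it.*

*(a) A W-network of reading depth at most d and size Õ(R^{α_d}). For d = 1 it is layered and has one hidden layer.*

*(b) A majority network of reading depth at most d and size Õ(n^{α_d/2}). For d = 1 it is layered.*

For growing W, the lower bound uses the following standard assumption.

**LWE assumption.** Fix any integer c ≥ 2, and let q be the least prime above N^c. Let B ∈ Z_q^{2N×N} and s ∈ Z_q^N be uniform. Let e ∈ Z^{2N} have independent entries, each a rounded centred Gaussian of variance N. No randomized polynomial-time algorithm distinguishes (B, Bs + e mod q) from a uniform pair with advantage 1/4 for all large N.

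If this fails, the length of the shortest vector of every lattice can be approximated within a polynomial factor in quantum polynomial time [Reg09].

**Theorem 2.2** *Fix d ∈ {1, 2, …, ∞} and 0 < ε < 1/2. Suppose that either*

*(i) W is constant and NP ≠ RP, or*

*(ii) W = ⌊n^β⌋ for a fixed rational 0 ≤ β < 1/2, and the LWE assumption holds.*

*Call a task* resistant *if every W-network of reading depth at most d and size at most R^{α_d−ε} is correct on less than a fraction 1/2 + ε of its examples. Then no randomized polynomial-time algorithm distinguishes elementary tasks from resistant ones with error probability at most 1/3, even for p = 2n².*

*For d = 1 this remains true if only the readers are counted, and their outputs are combined by an arbitrary Boolean function.*

The accuracy of a given W-network can be checked. Hence, under the same assumptions, no efficient training algorithm attains this size and this accuracy on all elementary tasks.

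## 3 Rounding

We first solve the task with real weights. We then remove their binary digits one at a time, as Lovász, Spencer and Vesztergombi do in [LSV86]. Put

$$L=\lceil\log_2 4n\rceil,\qquad \Gamma=W+\sqrt{2n\ln(20pL)} .$$

**Lemma 3.1** *Given an elementary task, one can find in expected polynomial time w₀ ∈ {±1/2}, u₀ ∈ {−W, …, W}^n and u₁, …, u_L ∈ {−1,0,1}^n such that every example (a, b) satisfies |u_j·a| ≤ Γ − W for all j ≥ 1, and*

$$b\Big(Ww_0+\sum_{j=0}^L2^{-j}\,u_j\cdot a\Big)\ \ge\ \frac{3W}{8}.\tag{1}$$

**Proof:** For one of the two values of w₀, linear programming gives w ∈ [−1,1]^n with b(w₀ + w·a) ≥ 1/2 on all examples. Round Ww to a nearest point y of 2^{−L}Z^n. This changes each inner product with an example by at most 1/8.

For j = L, …, 1, let u_j have independent random signs on the coordinates where 2^j y is odd, and zeros elsewhere, and replace y by y − 2^{−j}u_j. The vector y stays in [−W, W]^n and ends as an integer vector u₀. This proves (1).

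By Hoeffding's inequality, each of the pL bounds on |u_j·a| fails with probability at most 1/(10pL). Repeat until all of them hold. △

In (1), the terms other than u₀·a have total absolute value at most Γ − W/2. So if |u₀·a| ≥ Γ, then b = sgn(u₀·a). In that case (1) also remains true when u₀·a is replaced by any number of the same sign and of absolute value at least Γ.

It is therefore enough to measure L + 1 linear forms on the range [−Γ, Γ].

## 4 Constructive Methods

Majority units compute constants, copies, negations, and the AND and OR of two bits. We may thus use ordinary Boolean circuits to process the outputs of readers.

### 4.1 One hidden layer

Let δ = W/(2L+2), Δ_j = 2^j δ and N_j = ⌈Γ/Δ_j⌉. The staircase

$$\frac{\Delta_j}{2}\sum_{i=-N_j}^{N_j-1}\operatorname{sgn}\big(u_j\cdot x-(i+\tfrac12)\Delta_j\big)$$

is within Δ_j/2 of u_j·x clipped to [−N_jΔ_j, N_jΔ_j]. Substitute these staircases into (1). Clipping does no harm, and the remaining error is at most (L+1)δ/2 = W/4, so the sign is preserved.

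Every hidden unit receives the same coefficient δ/2, so all output weights can be taken equal to 1. The size is O(LΓ/W) = Õ(R). This proves Theorem 2.1(a) for d = 1.

### 4.2 Returning to the inputs

A reader that also receives the outputs of H other units has, in effect, a threshold that the network can move. The same H units can serve many readers.

**Lemma 4.1** *Let g₁, …, g_J be affine forms with integer coefficients and weights in [−W, W]. Let π ≤ W be a positive integer, let r ≥ 2 be a power of two, and put H = r^d. Assume that J and H are polynomially bounded in np.*

*One can build a W-network of reading depth at most d and size Õ(d(Jr + H)) that returns in binary the least i with g_i(x) ∈ [−πH, πH), together with ⌊g_i(x)/(2π)⌋, or reports that no such i exists. If W = 1 and the forms have no constant term, it is a majority network.*

**Proof:** There are d rounds. Round t starts from an interval [θ, θ + 2πr^{d−t+1}), with θ = −πH in round 1. For every i and every s ∈ {0, …, r}, one reader tests whether

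$$g_i(x)-\theta-2\pi s\,r^{d-t}+\tfrac12>0 .$$

The number θ/π is an even integer in [−H, H], so it is the sum of H signs. A Boolean circuit of size Õ(H) produces these signs from the binary form of θ. They feed every reader of the round with weight −π. The term depending on s is supplied, again with weight −π, by 2sr^{d−t} units from a common stock of 2H constant units.

After round 1, a circuit of size Õ(Jr) selects the index i or reports failure. After each round, a circuit of the same size selects the one of the r subintervals that contains g_i(x). The last subinterval has length 2π and starts at a multiple of 2π. △

For finite d ≥ 2, let r ≥ 2 be the least power of two with r^{2d−1} ≥ R. For unrestricted reading depth, take r = 2 and the least number of rounds satisfying the same inequality. In both cases

$$H=O(R^{\alpha_d}),\qquad Rr/H\le H.\tag{2}$$

Suppose W ≥ 16, and let π = ⌊W/16⌋. For each j, apply the lemma to the forms u_j·x − 2πHi, where i ranges over the integers with |i| ≤ 1 + Γ/(πH). There are J = Õ(1 + R/H) of them, so the size is Õ(H) by (2).

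A successful search gives u_j·x within 2π, and the search succeeds whenever |u_j·x| ≤ Γ. If all searches succeed, the network evaluates the sum in (1) with error less than 4π ≤ W/4 and outputs its sign. Otherwise it outputs sgn(u₀·x), which is correct on the examples.

This proves Theorem 2.1(a) for W ≥ 16. For W < 16 it follows from part (b).

### 4.3 Are free thresholds needed?

So far, large thresholds have brought a form into the range where it can be measured. In a majority network, we shall add to the form a random signed sum of other inputs. That sum must be measured too, which is done in the same way at a smaller scale.

Let W = 1, so that R = √n. For d ≥ 2 take H as in (2), and for d = 1 take H = 1. Put J = ⌈√n/H⌉.

Given J ternary linear forms with even values, a *probe* returns the index and the exact value of a form lying in [−H, H), if there is one. A probe can be built as a majority network of reading depth at most d and size Õ(n^{α_d/2}). For d ≥ 2 this follows from Lemma 4.1 with π = 1. For d = 1 the only even value in range is 0, and the two units sgn(g ± 1/2) differ exactly when g = 0.

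Let ℓ be the least even integer above C log(2np), where C is a sufficiently large absolute constant. We may assume n ≥ ℓ³. Otherwise we copy the inputs and evaluate (1) by a Boolean circuit, whose size Õ(n) is then Õ(1).

**Lemma 4.2** *Let u be ternary with at most n/2 nonzero entries. One can sample a majority network of reading depth at most d and size Õ(n^{α_d/2}) that, on every input x, either returns u·x or reports failure. With probability at least 1 − 1/n, it fails on no example with |u·a| ≤ √n.*

**Proof:** By reading one input separately if necessary, we may assume that u has even support. It then suffices to treat |u·a| ≤ √n + 1.

Put N_i = ℓ2^i, and let I be the largest index with N_I ≤ n/4. For each level i = 0, …, I, reserve ℓ blocks of 2^i coordinates. All blocks are disjoint and avoid the support of u, which is possible because ΣN_i < n/2.

A *ruler* of level i multiplies the N_i coordinates of that level by independent random signs. Its *marks* y = (y₁, …, y_ℓ) are the resulting block sums. Draw ℓ independent rulers at each level.

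Also fix σ¹, …, σ^J ∈ {±1}^ℓ with pairwise Hamming distances in [ℓ/4, 3ℓ/4]. By Hoeffding's inequality, a random choice has this property with probability at least 1/2.

*Claim.* Fix an input and an even integer t with |t| ≤ 3√N_i. With probability at least an absolute constant c₀ > 0, a ruler of level i satisfies t + σ^j·y ∈ [−H, H) for some j.

Write N = N_i and h = min(H, ⌊√N⌋). Each σ^j·y is a sum of N independent signs, N is even, and [−h, h) contains h even integers. By Stirling's formula, the event t + σ^j·y ∈ [−h, h) has a probability ρ ≥ ch/√N, with c > 0 absolute. In particular Jρ ≥ c/2.

For j ≠ j′, write σ^j·y = P + Q and σ^{j′}·y = P − Q. Here P and Q are independent, and each is a sum of at least N/4 signs. The two events together confine each of P and Q to at most 2h values. Their joint probability is thus at most 16h²/N ≤ 16ρ²/c². The second moment inequality proves the claim.

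*The network.* The *targets* of level i < I are the marks of all rulers of level i + 1. The only target of level I is u·x. For each target t and each ruler y of its level, install a probe for the forms t + σ^j·y. These forms are ternary because the supports are disjoint, and their values are even. All probes work in parallel, and there are Õ(1) of them.

The marks of level 0 are signed inputs and are read directly. Once the marks of level i are known, a successful probe gives its target by subtraction. A Boolean circuit thus ascends the levels and obtains u·x exactly. It reports failure if some target has no successful probe.

*Failure probability.* Fix an example with |u·a| ≤ √n + 1. Since N_I > n/8, this is at most 3√N_I. A mark of level i + 1 exceeds 3√N_i in absolute value with probability at most 2e^{−9ℓ/4}, and it is independent of the rulers of level i. Each target therefore fails with probability at most 2e^{−9ℓ/4} + (1 − c₀)^ℓ. There are at most n targets and p examples, so a union bound concludes the proof for C large. △

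**Proof of Theorem 2.1(b):** Assign each coordinate independently and uniformly to one of ℓ parts. This splits each u_j into ℓ pieces. Except with probability ℓe^{−n/8}, no part has more than n/2 coordinates.

If |u_j·a| ≤ Γ, the inner product of a piece with a has mean at most Γ/ℓ ≤ √n/2 in absolute value, and variance at most n/ℓ. By Bernstein's inequality, it exceeds √n in absolute value with probability at most 2e^{−ℓ/10}.

Apply Lemma 4.2 to all (L+1)ℓ pieces. If every measurement succeeds, the network outputs the sign of the sum in (1). Otherwise it outputs sgn(u₀·x + 1/2). With probability at least 1/2, failures occur only on examples with |u₀·a| > Γ, and then the task is realized. We check this and restart if necessary.

For d = 1, all readers can be placed in the first layer, and the rest is a Boolean circuit of depth Õ(1). Inserting copying units makes the network layered and multiplies its size by Õ(1). △

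## 5 Limits of Constructive Methods

We build pairs of examples that have opposite labels and differ in only two inputs. A small network can separate many of these pairs only if a certain system of equations has a small integer solution.

### 5.1 Hard systems of equations

A *system* is a set of homogeneous linear equations in v₀, …, v_{m−1} with coefficients in {−1,0,1}. It is *solvable* if it has a ternary solution with v₀ = 1. It is *W-blocked* if every integer solution in [−W, W]^m has v₀ = 0.

The first lemma is a variant of the known hardness of finding short lattice vectors in the maximum norm [ABSS97, Din02]. We give a direct proof, in the spirit of [BK22].

**Lemma 5.1** *For fixed W, a 3-CNF formula can be transformed in polynomial time into a system that is solvable if the formula is satisfiable, and W-blocked otherwise.*

**Proof:** Take an unknown v_E for each nonempty set E of assignments whose membership depends on at most 6W variables. Let v₀ correspond to the set of all assignments, and identify a partial assignment with the set of its extensions.

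Impose v_{E∪E′} = v_E + v_{E′} whenever E and E′ are disjoint and together depend on at most 6W variables. Impose v_ξ = 0 for each partial assignment ξ that falsifies a clause. A satisfying assignment σ gives the solution v_E = 1 if σ ∈ E, and v_E = 0 otherwise.

Conversely, take an integer solution bounded by W with v₀ ≠ 0. For a set I of at most 6W variables, let ν(I) count the assignments ξ to I with v_ξ ≠ 0. The positive values v_ξ add up to some v_E, and so do the negative ones. Hence ν(I) ≤ 2W.

Start from I = ∅, where ν = 1. Add up to three variables at a time, as long as this increases ν. We end with |I| ≤ 6W − 3. By additivity, every assignment to I of nonzero value has an extension of nonzero value to I ∪ J, for any set J of at most three variables. Since ν no longer increases, this extension is unique.

Fix an assignment ξ to I with v_ξ ≠ 0. For each variable t, let σ(t) be its value in the unique extension to I ∪ {t}. Let J be the variables of a clause, and let ζ be the unique extension to I ∪ J. For t ∈ J, the restriction of ζ to I ∪ {t} has value v_ζ ≠ 0, so ζ agrees with σ on J. As v_ζ ≠ 0, the clause is satisfied. △

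**Lemma 5.2** *Let q ≥ (9N³W)³ be a prime bounded by a polynomial in N. For large N, a pair (B, y) can be transformed in polynomial time into a system with fewer than N⁵ unknowns and equations in total. With probability 1 − o(1), the system is solvable if y = Bs + e as in the LWE assumption, and W-blocked if y is uniform.*

**Proof:** Compute an N × 2N matrix P of rank N modulo q with PB ≡ 0, and let h ≡ Py. Take the entries of P and h in [0, q). Consider the integer equations

$$P\xi-v_0h-q\zeta=0 .$$

If y = Bs + e, then ‖e‖_∞ ≤ N with probability 1 − o(1). In that case there is a solution with ξ = e and v₀ = 1, whose ℓ₁-norm is at most U = 3N³.

Expand the coefficients in binary, so that each equation reads Σ_{r<k} 2^r λ_r = 0, where the λ_r are ternary linear forms and k = O(log q). Replace it by equations with carries:

$$\lambda_r+c_r=c_{r+1}+c'_{r+1},\qquad c'_{r+1}=c_{r+1},\qquad c_0=c_k=0 .$$

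These are equivalent to the original equation over the integers. For the solution above, all carries are bounded by U. Finally, replace every unknown except v₀ by a sum of U new unknowns. The resulting system has O(N⁴ log N) unknowns and equations, and the solution above becomes a ternary one.

If y is uniform, then h is uniform given P. A solution bounded by W with v₀ ≠ 0 gives h ≡ v₀^{−1}Pξ with ‖ξ‖_∞ ≤ UW. At most (3UW)^{2N+1} vectors h have this form, out of q^N ≥ (3UW)^{3N}. △

### 5.2 From a system to a task

Given a system, form a *block* of 2m inputs, with one pair of inputs for each unknown. In the *base vector*, every pair equals (+1, −1). Let Z consist of:

- the base vector;
- for each unknown, the base vector with the corresponding pair changed to (−1, +1);
- for each equation, the base vector with the pairs of coefficient +1 changed to (+1, +1), and those of coefficient −1 changed to (−1, −1).

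Put M = |Z|, so that M > m. Let z^± be the base vector with the pair of v₀ changed to ±(1, 1).

Divide the n inputs into τ = ⌊n/(2m)⌋ blocks, and fix the remaining inputs to +1. Draw x ∈ Z^τ and k ∈ {1, …, τ} uniformly. Let x^± be x with its kth block replaced by z^±. The *random pair* consists of the examples (x⁺, +1) and (x⁻, −1).

If the system has a ternary solution v with v₀ = 1, give both inputs of pair i the weight v_i, in every block. Each element of Z then contributes 0 to the potential, and z^± contributes ±2. Every list of random pairs is therefore elementary.

If the system is W-blocked, then for every integer vector u ∈ [−W, W]^{2m},

$$u\cdot z\text{ is constant on }Z\quad\Longrightarrow\quad u\cdot z\text{ is constant on }Z\cup\{z^+,z^-\}.\tag{3}$$

Indeed, the vectors of the second kind force the two weights of each pair to be equal. Those of the third kind force these common values to solve the system. The weights on the pair of v₀ must then vanish.

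### 5.3 Potentials with a moving threshold

We need an anti-concentration bound that allows the threshold to depend on the input. For constant θ, the next lemma is essentially Erdős's form of the Littlewood–Offord inequality [Erd45]. The proof adapts Lubell's chain argument [Lub66].

The *line* through x in direction k is obtained by letting x_k range over Z.

**Lemma 5.3** *Let F be finite and x uniform in Z^F. Let φ(x) = Σ_{k∈F} φ_k(x_k), and let θ be any real function of x. Let S ⊆ F be nonempty. Suppose that for every k ∈ S we have max φ_k − min φ_k ≥ λ > 0, and that θ is nonconstant on the line through x in direction k with probability at most η. Then the probability that φ + θ lies in a given interval of length l is at most*

$$\Big(1+\frac l\lambda\Big)\Big(3\sqrt{M/|S|}+2\eta\Big).$$

**Proof:** It suffices to bound by the second factor the probability of a half-open interval of length λ. Call a point a *hit* if φ + θ lies in that interval.

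First consider a cube {0,1}^s on which φ increases by at least λ along each upward edge. Take a uniformly random maximal chain y₀, …, y_s, and put $\beta_r=\binom sr2^{-s}$. The probability of a hit equals the expected sum of β_r over the hits y_r of the chain.

Since the sequence β is unimodal, this sum is at most max β plus the sum of min(β_r, β_{r′}) over consecutive hits r < r′. Between two such hits, θ must change on some edge (y_e, y_{e+1}), and

$$\min(\beta_r,\beta_{r'})\le\min(\beta_e,\beta_{e+1})\le\binom{s-1}{e}2^{-(s-1)} .$$

The last number is the proportion of edges of the cube that join levels e and e + 1. Taking expectations, the probability of a hit is at most s^{−1/2} plus the proportion of edges on which θ changes.

In the general case, we may assume |S| ≥ M. For each k ∈ S, choose two letters at which φ_k is minimal and maximal. Let S′ be the set of k ∈ S for which x_k is one of these two letters. By Chebyshev's inequality, |S′| < |S|/M has probability at most 2M/|S| ≤ 2√(M/|S|).

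Otherwise, condition on S′ and on the coordinates outside it, and apply the bound for the cube. Its first term is at most √(M/|S|). The event k ∈ S′ has probability 2/M and is independent of the line in direction k. The second term therefore contributes at most (M/|S|)·|S|·(2/M)·η = 2η in expectation. △

### 5.4 Small networks are unfaithful

A network *separates* a pair if some reader takes different values on x⁺ and x⁻. A pair that is not separated receives a single output, so one of its two examples is misclassified.

In this subsection, X ≲ Y means X ≤ (M log n)^C Y, where C depends only on d. Terms o(1) tend to 0 as n grows, uniformly over systems and networks.

**Proposition 5.4** *Suppose that the system is W-blocked and M ≤ n^{1/4}. Let D be the probability that a given W-network separates the random pair.*

*(a) If its reading depth is 1 and it has at most K readers, then D ≲ K/R.*

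*(b) If its size is at most K, then D ≲ K²/R.*

*(c) If its reading depth is at most d < ∞ and its size is at most K, where √R ≤ K ≤ R/2, then*

$$D\le o(1)+(M\log n)^C\,K^{2d-1}/R^d .$$

**Proof:** Write the potential of reader j as φ_j + θ_j. Here φ_j is a constant plus Σ_k φ_{jk}(x_k), and θ_j is the contribution of the other units. In (b) and (c) we have |θ_j| ≤ KW.

The *rank* of a reader is the largest number of readers on a path ending at it. Then θ_j is a function of the outputs of readers of smaller rank.

Let o_{jk} be the maximum minus the minimum of φ_{jk} on Z. It is an integer between 0 and 4mW. Put

$$S_j=\{k:o_{jk}\ge1\},\qquad S_{j\lambda}=\{k:\lambda\le o_{jk}<2\lambda\},$$

where λ runs over the O(log n) relevant powers of two.

The *long line* in direction k is the line together with the two points having z^± in block k. Let I_k^t be the probability that some reader of rank at most t is nonconstant on the line through x. Let J_k^t be the same probability for the long line. If all ranks are at most t, then D ≤ τ^{−1} Σ_k J_k^t.

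Suppose that j has least rank among the readers that are nonconstant on a line or a long line. Then θ_j is constant there. Hence k ∈ S_j, by (3) in the case of a long line. Since the output of j changes,

$$|\varphi_j(x)+\theta_j(x)|\le\begin{cases}o_{jk}&\text{for a line,}\\ 4mW&\text{for a long line.}\end{cases}\tag{4}$$

For readers of rank 1, θ_j is constant. Apply Lemma 5.3 with η = 0, using the sets S_{jλ} for lines and the sets S_j for long lines. Summing over j and k gives

$$\frac1\tau\sum_kI_k^1\lesssim\sum_{j,\lambda}\frac{\sqrt{|S_{j\lambda}|}}{\tau}\lesssim\frac K{\sqrt n},\qquad \frac1\tau\sum_kJ_k^1\lesssim\sum_j\frac{W\sqrt{|S_j|}}{\tau}\lesssim\frac KR .\tag{5}$$

This proves (a).

For any rank, (4) implies |φ_j(x)| ≤ H, where H = KW + 4mW. Lemma 5.3 with θ = 0 then gives D ≲ Σ_j H√|S_j|/τ ≲ K²/R. This proves (b).

For (c), we fix most of the blocks, so that few readers remain able to react to any given block. We then apply Lemma 5.3 rank by rank. Random restrictions are a standard tool for threshold circuits; see [KW16, CSS18].

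*Step 1: the restriction.* Put

$$A=K^2/R\ge1,\qquad \gamma=K^2/R^2\le\tfrac14,\qquad f=\gamma\tau .$$

Then f ≥ K²W²/(4m) ≥ n^{1/4}/4, and H ≲ √f. Let F contain each block independently with probability γ, and fix the other blocks at random. A reader j is *live* if, given this restriction, |φ_j| ≤ H has probability greater than n^{−3}. We claim that

$$X=\sum_{j\text{ live}}\sqrt{|S_j\cap F|/f}\qquad\text{satisfies}\qquad \mathbb E X\lesssim A.\tag{6}$$

Let μ_j be the conditional mean of φ_j. By Hoeffding's inequality, a live reader satisfies

$$|\mu_j|\le H+\sum_\lambda2\lambda\sqrt{2\,|S_{j\lambda}\cap F|\,\ln n}.$$

Given F, the variable μ_j is a constant plus Σ_{k∉F} φ_{jk}(x_k). Cut the interval above into pieces, one for each nonzero term of the right-hand side. Apply Lemma 5.3 with θ = 0, using S_j∖F for the first piece and S_{jλ}∖F for the piece indexed by λ. Writing Q(S) = |S∩F|/(1 + |S∖F|), we obtain

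$$\Pr(j\text{ live}\mid F)\lesssim\frac{H}{\sqrt{1+|S_j\setminus F|}}+\sum_\lambda\sqrt{Q(S_{j\lambda})}.$$

When one of the sets used is empty, the bound for its piece is trivial.

For any set S of size s,

$$\mathbb E\,Q(S)=\sum_{i=1}^s\binom s{i-1}\gamma^i(1-\gamma)^{s-i}\le\frac\gamma{1-\gamma}.$$

Multiply the bound on Pr(j live | F) by √(|S_j∩F|/f) and take expectations. Using H ≲ √f, E|F| = f and the Cauchy–Schwarz inequality, each reader contributes ≲ √γ = K/R to E X. This proves (6).

Let $\hat I_k^t$ and $\hat J_k^t$ denote the probabilities conditional on the restriction. Then

$$\mathbb E\Big[\frac1f\sum_{k\in F}\hat J_k^t\Big]=\frac1\tau\sum_kJ_k^t,\tag{7}$$

and likewise for I. By (5), (6) and the inequalities of Markov and Chebyshev, a fraction 1 − o(1) of the restrictions satisfy

$$|F|\le2f,\qquad X\le A',\qquad \frac1f\sum_{k\in F}\hat I_k^1\lesssim\frac K{\sqrt n},\qquad \frac1f\sum_{k\in F}\hat J_k^1\lesssim\frac KR,$$

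for a fixed positive A′ ≲ A. Since E|F|² ≤ 2f², the other restrictions contribute o(1) to (7). Fix a restriction with these four properties.

*Step 2: discarding directions.* The *load* of k ∈ F is the number of live readers j with k ∈ S_j. The loads add up to at most √2·Xf. By Markov's inequality, we can discard O(f/log n) elements of F so that every remaining k satisfies

$$\operatorname{load}(k)\lesssim A,\qquad \hat I_k^1\lesssim K/\sqrt n,\qquad \hat J_k^1\lesssim K/R.\tag{8}$$

Call the remaining set G, and put s₀ = f/(A′ log² n)². As long as some live j and some λ satisfy 0 < |S_{jλ} ∩ G| < s₀, remove S_{jλ} ∩ G from G.

Each pair (j, λ) is used at most once, and it removes at most √(s₀|S_j∩F|) elements. The total removed is thus O(log n)·X√(s₀f) = O(f/log n). At the end, every nonempty set S_{jλ} ∩ G with j live has at least s₀ elements, and

$$\frac1{\sqrt{s_0}}\lesssim\frac A{KW}=\frac K{\sqrt n}.\tag{9}$$

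The discarded blocks remain random, so none of the conditional probabilities has changed.

*Step 3: induction on the rank.* Let a_t and b_t be the maxima of $\hat I_k^t$ and $\hat J_k^t$ over k ∈ G, taken to be 0 if G is empty.

Let t ≥ 2 and k ∈ G. If a reader of rank at most t is nonconstant on the line or long line, then either a reader of smaller rank than t is nonconstant, or (4) holds for a reader j of rank t with k ∈ S_j. Readers that are not live contribute at most Kn^{−3} to the probability of the second event.

For a live j, choose λ with k ∈ S_{jλ}. Apply Lemma 5.3 with S = S_{jλ} ∩ G, θ = θ_j and η = a_{t−1}. By (9), the first case of (4) has probability ≲ K/√n + a_{t−1}, and the second has probability ≲ W(K/√n + a_{t−1}). By (8), there are ≲ A such readers. Therefore

$$a_t\lesssim A\Big(\frac K{\sqrt n}+a_{t-1}\Big),\qquad b_t\lesssim b_{t-1}+AW\Big(\frac K{\sqrt n}+a_{t-1}\Big).$$

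Starting from (8), we obtain a_t ≲ A^{t−1}K/√n and

$$b_d\lesssim A^{d-1}K/R=K^{2d-1}/R^d .$$

Finally, $f^{-1}\sum_{k\in F}\hat J_k^d\le 2b_d+O(1/\log n)$, and (7) gives (c). △

### 5.5 The reduction

**Proof of Theorem 2.2:** Start from a formula of size N in case (i), or from an LWE instance of dimension N in case (ii). Lemmas 5.1 and 5.2 give a system with M polynomial in N.

Take n = N^κ. Since R ≥ n^{Ω(1)}, a large enough constant κ ensures that M ≤ n^{1/4} and that the factors (M log n)^C in Proposition 5.4 are o(R^ε). In case (ii), the bound M ≤ N⁵ does not depend on the exponent c of the modulus. We may therefore choose κ first, and then take c large enough for Lemma 5.2.

Output the task consisting of n² independent random pairs. If the system is solvable, this task is elementary.

Suppose that the system is W-blocked. Then every network allowed in the theorem has D = o(1). For d = 1 this is part (a) of Proposition 5.4, and for d = ∞ it is part (b). For the other values of d, it is part (c) with K = max(√R, R^{α_d−ε}).

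The networks in question have at most √n units, and each threshold has O(nW) essentially different values. There are thus exp(O(n^{3/2} log n)) of them to consider. For d = 1 we count only the readers, since separation depends on nothing else.

By Hoeffding's inequality and a union bound, with probability 1 − o(1) none of these networks separates more than εn² of the pairs. Each of them is then correct on at most a fraction 1/2 + ε/2 of the examples, so the task is resistant.

In case (i), a distinguishing algorithm would give NP ⊆ BPP, and hence NP = RP. In case (ii), it would distinguish the two LWE distributions with advantage 1/3 − o(1). △

## 6 Conclusions

On tasks that one ternary unit realizes, growth makes training tractable, and unless NP = RP the growth must be polynomial in n. In particular, any polynomial-time version of the layered methods of [MA95] needs more than n^{1/2−ε} units in its first layer on some such tasks, whatever cost function it uses and however many units it trains together. Connecting later units to the inputs lowers the exponent to 1/4, and no feedforward wiring lowers it further.

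The case d = 1 also covers quantized activations. A unit whose output is a monotone function of its potential with Q levels is determined by Q − 1 readers. Conversely, Q − 1 steps of a staircase from section 4.1 form one such unit. Under the assumptions of Theorem 2.2, efficient training of a layered network with K such units in its first layer therefore requires KQ ≥ R^{1−ε} in the worst case, while K = Õ(1 + R/Q) suffices. Width, weight range and number of activation levels thus trade against one another through their product.

Our bounds count units. They give no polynomial penalty in the number of connections, since binary adders evaluate (1) with Õ(n) connections. They are also worst-case bounds, and they are consistent with the small networks observed on benchmarks.

Two questions remain open. The first is whether NP ≠ RP suffices for Theorem 2.2 when W is a power of n. The second is the exponent for majority networks with a single hidden layer. Our lower bound n^{1/2−ε} applies to them, but our matching constructions use either free thresholds or more layers.
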